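\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{setting}[theorem]{Setting}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fw}{\mathfrak w}
\newcommand{\fb}{\mathfrak b}
\newcommand{\ft}{\mathfrak t}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Convergence of the iterates with polynomial rates for stochastic gradient descent in the training of deep ReLU networks for constant target functions}
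\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hutzenthaler, Jentzen, Pohl, Riekert, and Scarpa proved that stochastic gradient descent (SGD) with small non-summable learning rates drives the risk of a deep ReLU network to zero if the target function is constant. Their theorem gives no rate and does not say whether the parameters converge. We prove that the SGD iterates converge almost surely to a single global minimizer, and that the last iterate and its risk converge with a polynomial rate, almost surely and in expectation. Constant learning rates and batch size one are allowed, the architecture is arbitrary, and the smallness condition on the learning rates is weaker than before. We require a regularity property of the input distribution which holds for all finite data sets, all positive Lipschitz densities, and all piecewise polynomial densities. An example shows that the polynomial rate for the iterates fails for general distributions. For non-constant target functions which the network can represent we obtain a local version at every global minimizer, however degenerate. The proofs rest on Lyapunov functions which satisfy a logarithmic Euler identity simultaneously for an arbitrary finite family of polynomials.
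\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic gradient descent (SGD) is often run with learning rates that do not tend to zero. If an artificial neural network (ANN) can fit the data exactly, then the noise vanishes at the global minimizers, and one may hope that the parameters settle down nevertheless. For deep ANNs with the rectified linear unit (ReLU) activation this is hard to prove: the risk is neither convex nor differentiable, and its minimizers form a singular set. We first recall some related results.

Non-decaying learning rates have been analyzed \emph{under convexity or non-degeneracy assumptions}. See \cite{SK} for convex losses, \cite{GSL,Woj} for quasar-convexity and Polyak--\L ojasiewicz inequalities, and \cite{LDBDM} for quadratic growth combined with an aiming condition.

Degenerate minimizers can be treated \emph{by \L ojasiewicz type inequalities}. This has been done for deterministic descent methods \cite{AMA} and for SGD with decaying learning rates on smooth objectives \cite{DK}. For ReLU ANNs with piecewise polynomial data the risk is semialgebraic, and bounded gradient flow trajectories converge with polynomial rates \cite{EJRW,JRdeep}.

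For \emph{non-smooth objectives}, \cite{DDKL,BLP} describe the accumulation points of bounded SGD sequences with vanishing learning rates. Lai and Song \cite{LS} prove that bounded subgradient sequences of tame functions converge for learning rates of order $1/n$. Chzhen and Schechtman \cite{CS} give another proof, as well as stationarity rates. The last two works use Lipschitz stratifications, as we do.

Closest to this article are the results for \emph{constant target functions}. They are due to Cheridito, Jentzen, Riekert, and Rossmannek \cite{CJRR} and Jentzen and Riekert \cite{JR} for shallow ANNs, and to Hutzenthaler, Jentzen, Pohl, Riekert, and Scarpa \cite{HJPRS} for deep ANNs. Theorem~1.1 of \cite{HJPRS} states that the SGD process is bounded and that its risk tends to zero almost surely and in expectation. Our main result, Theorem~\ref{thm:main}, strengthens that theorem. We now explain the objects which appear in it.

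Let $L,\ell_0,\dots,\ell_L\in\N$ and $\fd=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$. A parameter vector $\theta\in\R^\fd$ consists of weight matrices $\fw^k\in\R^{\ell_k\times\ell_{k-1}}$ and bias vectors $\fb^k\in\R^{\ell_k}$, $1\le k\le L$. Its \emph{realization} is $\cN^\theta(x)=z_L(\theta,x)$, where
\begin{equation}\label{eq:net}
z_1=\fw^1x+\fb^1,\qquad z_{k+1}=\fw^{k+1}\max\{z_k,0\}+\fb^{k+1}.
\end{equation}
We write $\cJ(\theta,x)\in\R^{\ell_L\times\fd}$ for the Jacobian with respect to $\theta$ that backpropagation returns when the ReLU derivative at $0$ is taken to be $0$. The symbol $\|\cdot\|$ denotes Euclidean and Frobenius norms.

Let $a<b$, let $\mu$ be a probability measure on $[a,b]^{\ell_0}$, and let $f$ be the target function. The \emph{risk} and the \emph{generalized gradient} of one sample are
\begin{equation}\label{eq:risk}
\cL(\theta)=\int\|\cN^\theta(x)-f(x)\|^2\,\mu(dx),\qquad g(\theta,x)=2\cJ(\theta,x)^\top(\cN^\theta(x)-f(x)).
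\end{equation}
Let $X^{n,m}$, $n\in\N_0$, $m\in\N$, be independent with distribution $\mu$, and let $\Theta_0$ be independent of them. For batch sizes $M_n\in\N$ and learning rates $\gamma_n\ge0$, the \emph{SGD process} and the \emph{training time} are given by
\begin{equation}\label{eq:sgd}
\Theta_{n+1}=\Theta_n-\frac{\gamma_n}{M_n}\sum_{m=1}^{M_n}g(\Theta_n,X^{n,m}),\qquad t_n=\sum_{k=0}^{n-1}\gamma_k .
\end{equation}
For constant $f$ this is the process studied in \cite{HJPRS}; see Proposition~5.2 there. For $B\subseteq\R^\fd$ and $\xi\in\R^{\ell_L}$ we put
\begin{equation}\label{eq:LV}
\begin{gathered}
\Lambda(B)=\sup_{\theta\in B}\ \sup_{x\in\supp\mu}\|\cJ(\theta,x)\|_{\mathrm{op}}^2,\\
V(\theta)=\sum_{k=1}^L\|\fw^k\|^2+\sum_{k=1}^{L-1}k\|\fb^k\|^2+L\|\fb^L-\xi\|^2 .
\end{gathered}
\end{equation}
Up to an additive constant, $V$ is the Lyapunov function of \cite{HJPRS}.

We call $\mu$ \emph{regular} if it is a finite sum of measures of the form
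\begin{equation}\label{eq:regular}
\omega(x)\,\pi(x)\,\one_\Pi(x)\,\mathcal H^k(dx).
\end{equation}
Here $\Pi$ is a compact convex polytope of any dimension $k\in\{0,\dots,\ell_0\}$, $\mathcal H^k$ is the Hausdorff measure, $\pi$ is a polynomial which is non-negative on $\Pi$, and $\omega\colon\Pi\to(0,\infty)$ is Lipschitz continuous. Examples are the empirical measure of any finite data set, the uniform distribution, truncated normal distributions, and densities which are polynomial on each of finitely many polytopes.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:net}--\eqref{eq:LV} with $f\equiv\xi$, let $u\in[0,\infty)$ satisfy $V(\Theta_0)\le u$, and assume
\begin{equation}\label{eq:steps}
\sup\nolimits_n\gamma_n\,\Lambda(\{V\le u\})<1\qquad\text{and}\qquad\textstyle\sum_{n=0}^\infty\gamma_n=\infty .
\end{equation}
Then
\begin{enumerate}[(i)]
\item it holds almost surely that $\sup_nV(\Theta_n)\le u$, and $\cL(\Theta_n)$ tends to zero almost surely and in expectation.
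\end{enumerate}
If $\mu$ is regular, then there exist $\alpha\in(0,\infty)$ and a random variable $\Theta_\infty$ such that
\begin{enumerate}[(i),start=2]
\item it holds almost surely that $\lim_{n\to\infty}\Theta_n=\Theta_\infty$ and $\cL(\Theta_\infty)=0$,
\item it holds that $\E\bigl[\sup_nt_n^\alpha\bigl(\|\Theta_n-\Theta_\infty\|+\cL(\Theta_n)^{1/2}\bigr)\bigr]<\infty$, and
\item it holds that $\sup_nt_n^\alpha\sum_{k=n}^\infty\gamma_k\E[\cL(\Theta_k)]<\infty$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:V} bounds $\Lambda(\{V\le u\})$ independently of the hidden widths and shows that the hypotheses of \cite[Theorem~1.1]{HJPRS} imply \eqref{eq:steps}. Item~(i) thus contains that theorem, and it is proved with the same Lyapunov function. The contribution of this work is items (ii)--(iv). For a constant learning rate, item~(iii) gives the rate $n^{-\alpha}$ for the last iterate, almost surely and in expectation. Item~(iv) then shows that the mean of $\E[\cL(\Theta_k)]$ over $n\le k<2n$ is $O(n^{-1-\alpha})$.

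The function $V$ comes from Euler's identity for the scaling symmetry of a ReLU ANN. It measures the distance to one particular minimizer, and so it does not control motion along the set of minimizers. Our main step is to find a substitute for Euler's identity at \emph{every} point $p$, where in general there is no symmetry. Given finitely many polynomials $h$ and a compact semialgebraic set, we construct a $C^1$ function $\Psi_p$ such that
\begin{equation}\label{eq:idea}
\Psi_p(p+v)=\tfrac12\|v\|^2\Bigl(\log\frac1{\|v\|}+O(1)\Bigr),\qquad
\langle\nabla\Psi_p,\nabla h\rangle=h\Bigl(\log\frac1{|h|}+O(1)\Bigr),
\end{equation}
for small $v$ and on that set, respectively. Its Taylor remainder for a small increment $v$ is at most $\frac12\|v\|^2(\log(1/\|v\|)+O(1))$. Near a minimizer the logarithms dominate the uncontrolled constants. For this reason the admissible learning rates do not depend on the singularities of the problem.

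Functions whose gradient is tangent to finitely many given linear subspaces were used by Kirchheim, Kopeck\'a, and M\"uller \cite{KKM} to study products of projections. Our construction can be viewed as a curved, logarithmic version of this idea. It relies on the Lipschitz stratifications of Mostowski and Parusi\'nski \cite{Mos,Par} and on resolution of singularities.

Since \eqref{eq:idea} needs no symmetry, the local part of the argument also applies to non-constant target functions.

\begin{theorem}\label{thm:local}
Consider \eqref{eq:net}--\eqref{eq:LV} with $\mu$ regular and $f=\cN^\vartheta$ for some $\vartheta\in\R^\fd$. Let $R>0$, and assume $\sup_n\gamma_n\Lambda(\{\theta\colon\|\theta-\vartheta\|\le R\})<1$ and $\sum_n\gamma_n=\infty$. Then for every sufficiently small $r>0$ there exists $\alpha>0$ with the following property. If $\|\Theta_0-\vartheta\|\le r^2$, then
\begin{enumerate}[(i)]
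\item the event $E=\{\sup_n\|\Theta_n-\vartheta\|\le r\}$ satisfies $\P(E)\ge1-r$,
\item almost surely on $E$ the limit $\Theta_\infty=\lim_n\Theta_n$ exists and satisfies $\cL(\Theta_\infty)=0$, and
\item it holds that $\E[\one_E\sup_nt_n^\alpha\|\Theta_n-\Theta_\infty\|]<\infty$.
\end{enumerate}
\end{theorem}

Every parameter vector with zero risk can serve as $\vartheta$. The strict inequality for the learning rates cannot be relaxed. Indeed, let $L\ge2$, and let $\vartheta$ have zero weights, hidden biases $-1$, and output bias $\xi$. Near $\vartheta$ we have $\Lambda=1$, and for $\gamma_n=1$ the vector $\fb^L-\xi$ merely changes its sign in each step.

Our results have two limitations. First, the exponent $\alpha$ is not explicit. Proposition~\ref{prop:lower} shows that it must depend on $\mu$, and that for the uniform distribution the rate can be no better than polynomial. Second, $\mu$ has to be regular. The same proposition shows that item~(iii) of Theorem~\ref{thm:main} is false for some smooth densities. We do not decide whether item~(ii) holds for all $\mu$.

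Section~\ref{sec:lyap} constructs the functions in \eqref{eq:idea} and does not involve ANNs. Section~\ref{sec:risk} applies them to the risk. Section~\ref{sec:sgd} proves Theorems~\ref{thm:main} and~\ref{thm:local}, and also convergence for finite data sets which are processed in an arbitrary order. Section~\ref{sec:lower} contains the lower bounds.

\section{Lyapunov functions adapted to subanalytic stratifications}\label{sec:lyap}

The main result of this section is Theorem~\ref{thm:psi}, and Corollary~\ref{cor:poly} is the form in which we use it. The function in Theorem~\ref{thm:psi} is a sum of the logarithmic potentials of Lemma~\ref{lem:log}, corrected stratum by stratum so that its gradient becomes tangent. Lemma~\ref{lem:finite} is the reason why these corrections have Lipschitz gradients.

Throughout we write $\log^+=\max\{\log,0\}$ and
\[
\lambda(s)=\log^+(1/s),\qquad\dist_1=\min\{1,\dist\},\qquad\dist_1(\cdot,\emptyset)=1 .
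\]
Expressions such as $s\lambda(s)$ and $s\log(1/|s|)$ are $0$ for $s=0$. For a vector field, $\|\zeta\|_\Lip$ is the sum of the supremum norm and the Lipschitz constant. Submanifolds are embedded and of class $C^1$. A partition is \emph{compatible} with a family of sets if each set in the family is a union of members of the partition.

\subsection{Results from subanalytic geometry and extension theory}

We use the following published results. In (T1)--(T4), $\cX\subseteq\R^d$ is compact and subanalytic, and $\cA$ is a finite family of subanalytic subsets of $\cX$.

\begin{enumerate}[(T1)]
\item \emph{Lipschitz stratifications} \cite[Section~1]{Par}; see also \cite{Mos,NV}. Let $m=\dim\cX$. There exist $C>0$ and a finite partition of $\cX$ into connected subanalytic submanifolds, compatible with $\cA$, with the following properties. The union $\cX^{m-1}$ of the members of dimension less than $m$ is closed, and $\cX\setminus\cX^{m-1}$ is a submanifold. If $\cX^{m-1}\subseteq W\subseteq\cX$, then every Lipschitz vector field on $W$ which is tangent to the members extends to such a field on $\cX$, and $\|\cdot\|_\Lip$ grows at most by the factor $C$.

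\item \emph{Quasi-convex decompositions} \cite{Kur}. There exist $C>0$ and a finite partition of $\cX$ into subanalytic submanifolds, compatible with $\cA$, such that any two points $q,q'$ of a member are joined within it by a curve of length at most $C\|q-q'\|$.

\item \emph{Uniformization and normal crossings} \cite[Theorem~0.1 and Section~4]{BM}. Given finitely many analytic functions $h$ on $\R^d$, there is an analytic map $\varphi$ from a compact real analytic manifold onto $\cX$ with the following property. Each point has local coordinates in which every $h\circ\varphi$ is either identically zero or a monomial times a nowhere vanishing analytic function.

\item \emph{\L ojasiewicz inequality} \cite[Theorem~6.4]{BM}. If $h_1,h_2$ are continuous subanalytic functions on $\cX$ with $h_1^{-1}(0)\subseteq h_2^{-1}(0)$, then $|h_2|^C\le C|h_1|$ for some $C\ge1$ after $h_2$ is normalized so that $|h_2|\le1$.

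\item \emph{Regularized distance and Whitney extension} \cite[Chapter~VI]{Stein}. Let $Y\subseteq\R^d$ be closed and non-empty; all constants below depend only on $d$. There is a smooth function $\Delta_0$ on $\R^d\setminus Y$, comparable to $\dist(\cdot,Y)$, with $\|\nabla\Delta_0\|\le C$ and $\|\nabla^2\Delta_0\|\le C/\dist(\cdot,Y)$. Moreover, suppose that $\nu\colon Y\to\R^d$ satisfies for all $y,y'\in Y$ that
\[
\|\nu(y)\|\le K,\quad\|\nu(y')-\nu(y)\|\le K\|y'-y\|,\quad|\langle\nu(y),y'-y\rangle|\le K\|y'-y\|^2 .
\]
Then there is $\phi\in C^1(\R^d)$ with $\phi=0$ and $\nabla\phi=\nu$ on $Y$ and with $\|\nabla\phi\|_\Lip\le CK$.
\end{enumerate}

\subsection{Mathematical framework for stratified sets}

\begin{setting}\label{set:strat}
Let $\cX\subseteq\R^d$ be a non-empty compact set of diameter at most $1$ which is partitioned into subanalytic submanifolds $S_1,\dots,S_N$, the strata. Assume that the sets $Y_k=S_1\cup\dots\cup S_k$ are compact, and put $Y_0=\emptyset$. For $q\in S_k$ let $T_q=T_qS_k$, let $P_q$ be the orthogonal projection onto $T_q$, and let $P_q^\perp=I-P_q$ and $\kappa(q)=\dist_1(q,Y_{k-1})>0$. A tangent field is a map $\zeta\colon\cX\to\R^d$ with $\zeta(q)\in T_q$ for all $q$. Assume that there is $C>0$ such that
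\begin{enumerate}[(a)]
\item any two points $q,q'$ of a stratum are joined within it by a curve of length at most $C\|q-q'\|$, and
\item for all $q\in\cX$, $w\in T_q$ there is a tangent field $\zeta$ with $\zeta(q)=w$ and $\|\zeta\|_\Lip\le C\|w\|/\kappa(q)$.
\end{enumerate}
\end{setting}

In this setting, $C$ and the constants in $O(\cdot)$ depend only on the stratified set and may change from line to line.

\begin{lemma}\label{lem:strat}
Let $\cX$ be a non-empty compact subanalytic set of diameter at most $1$ and let $\cA$ be a finite family of subanalytic subsets. Then $\cX$ has a partition as in Setting~\ref{set:strat} which is compatible with $\cA$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:strat}]
We use induction on $m=\dim\cX$. The case $m=0$ is trivial. Take a partition $\mathcal S$ from (T1), and refine it by (T2). The $m$-dimensional members of the refinement are open in $\cX\setminus\cX^{m-1}$, and hence in $\cX$. The complement $\cX'$ of their union is therefore compact. It is subanalytic, contains $\cX^{m-1}$, and has dimension less than $m$.

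If $\cX'\neq\emptyset$, partition it by the induction hypothesis, compatibly with the sets $S\cap\cX'$, $S\in\mathcal S$. List these strata first and the $m$-dimensional members last. Then all $Y_k$ are compact and (a) holds.

We verify (b). For $q\in\cX'$ the induction hypothesis gives a field on $\cX'$. It is tangent to $\mathcal S$, and (T1) extends it to $\cX$. For $q\notin\cX'$ we apply (T1) to the field on $\cX'\cup\{q\}$ which is $0$ on $\cX'$ and $w$ at $q$. Its norm is at most $2\|w\|/\kappa(q)$.
\end{proof}

\begin{lemma}\label{lem:angles}
Assume Setting~\ref{set:strat} and let $q,q'\in\cX$. Then
\begin{equation}\label{eq:verdier}
\|P_{q'}^\perp P_q\|_{\mathrm{op}}\le C\|q'-q\|/\kappa(q).
\end{equation}
If $q$ and $q'$ lie in the same stratum, then also
\begin{equation}\label{eq:reach}
\|P_{q'}-P_q\|_{\mathrm{op}}\le C\|q'-q\|/\kappa(q),\qquad\|P_q^\perp(q'-q)\|\le C\|q'-q\|^2/\kappa(q).
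\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:angles}]
For $w\in T_q$ and $\zeta$ as in (b) we have $P_{q'}^\perp w=P_{q'}^\perp(\zeta(q)-\zeta(q'))$. This gives \eqref{eq:verdier}. For subspaces of equal dimension $\|P_{q'}-P_q\|_{\mathrm{op}}=\|P_{q'}^\perp P_q\|_{\mathrm{op}}$. The last estimate follows by integrating $P_q^\perp\dot c=(P_c-P_q)\dot c$ along a curve $c$ as in (a).
\end{proof}

\subsection{Logarithmic dilations of finite subsets}

\begin{lemma}\label{lem:finite}
Assume Setting~\ref{set:strat}. For every set $F\subseteq\cX$ of at most $2N+1$ points there are vectors $\ft(q)\in T_q$, $q\in F$, such that for all $q,q'\in F$
\begin{equation}\label{eq:dilation}
\|\ft(q)\|\le C,\qquad\bigl\|\ft(q')-\ft(q)-\lambda(\|q'-q\|)(q'-q)\bigr\|\le C\|q'-q\| .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
We regard $F$ as a point $\mathbf q=(q_1,\dots,q_m)$ of a product $A$ of strata. There are finitely many such products, so we may fix $A$. Apply (T3) to the closure $\bar A$ and to the linear forms $h$ which give the coordinates of the differences $q_i-q_j$. Cover the domain of $\varphi$ by finitely many compact coordinate boxes, each contained in the open unit cube of a chart as in (T3).

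Write $\mathbf q=\varphi(y)$ with $y$ in one of these boxes. Put $e=(y_j\log(1/|y_j|))_j$ and $\mathbf w=D\varphi(y)e$. Then $\|\mathbf w\|\le C$. The submanifold $A$ is open in $\bar A$, so $\varphi$ maps a neighborhood of $y$ into $A$. Hence $\mathbf w\in T_{\mathbf q}A$, that is, $\mathbf w=(\ft(q_1),\dots,\ft(q_m))$ with $\ft(q_i)\in T_{q_i}$.

If $h\circ\varphi=0$, then $h(\mathbf w)=0$. Otherwise $h\circ\varphi=y^\beta U(y)$ with $U$ nowhere zero, and
\[
h(\mathbf w)=y^\beta U(y)\log\frac1{|y^\beta|}+y^\beta\langle\nabla U(y),e\rangle=h(\mathbf q)\log\frac1{|h(\mathbf q)|}+O(|h(\mathbf q)|).
\]
Every coordinate $v_i$ of a vector $v$ satisfies $|v_i|\log(\|v\|/|v_i|)\le\|v\|$. We may therefore replace the logarithm of a coordinate by the logarithm of the norm, and \eqref{eq:dilation} follows.
\end{proof}

\subsection{Logarithmic potentials of the strata}

\begin{lemma}\label{lem:log}
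Assume Setting~\ref{set:strat}. Let either $S=S_k$ and $Y$ be a closed set containing $Y_{k-1}$, or let $S$ be a single point and $Y=\emptyset$. Put $\rho=\dist(\cdot,S)$ and $\delta=\dist_1(\cdot,Y)$. Then there is $\psi\in C^1(\R^d)$ such that for all $x,v\in\R^d$ with $s=\|v\|>0$
\begin{equation}\label{eq:log}
\nabla\psi(x+v)-\nabla\psi(x)=\log^+\Bigl(\frac{\delta(x)}{\max\{\rho(x),s\}}\Bigr)Q(x)v+O(s).
\end{equation}
Here $Q(x)$ is the projection onto the normal space of $S$ at a point of $S$ nearest to $x$; such a point exists whenever the logarithm is positive. Moreover, $\nabla\psi$ vanishes on $Y$ in the first case and on $S$ in the second case.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
Functions written without argument are evaluated at $x$.

\emph{Step 1: nearest points.} Let $c\in(0,1/4)$ be small, and suppose $\delta>0$ and $\rho+s\le c\delta$, where $s=0$ is allowed. Let $q,q'\in\bar S$ be nearest to $x$ and $x+v$. Both lie within $2(\rho+s)<\delta$ of $x$. Since $\bar S\setminus S\subseteq Y$, they lie in $S$, and in the first case $\kappa(q)\ge\delta/2$. Let $P$ be the tangent projection of $S$ at $q$ and let $z=q'-q$. Then $\|z\|\le2(\rho+s)$, and $P(x-q)=0$ gives
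\[
z-Pv=(I-P)z-P(x+v-q').
\]
The vector $x+v-q'$ is normal at $q'$. By \eqref{eq:reach} we get $\|z-Pv\|\le C\|z\|(\rho+s)/\delta$. For $c$ small this forces $\|z\|\le2s$.

In particular, nearest points are unique on $\{\rho<c\delta\}$. There $\rho^2/2$ is $C^1$ with gradient $\mathbf n(x)=x-q$. We have also shown that
\begin{equation}\label{eq:normal}
\|\mathbf n(x+v)-\mathbf n(x)\|\le3s,\qquad\mathbf n(x+v)-\mathbf n(x)=Qv+O\bigl(s(\rho+s)/\delta\bigr).
\end{equation}

\emph{Step 2: definition of $\psi$.} Let $\Delta$ be a small multiple of $\Delta_0/(1+\Delta_0)$, with $\Delta_0$ from (T5), and let $\Delta=c/4$ if $Y=\emptyset$. Then on $\R^d\setminus Y$
\[
\delta/C\le\Delta\le c\delta/4,\qquad\|\nabla\Delta\|\le C,\qquad\|\nabla^2\Delta\|\le C/\delta .
\]
Put $\Delta=0$ on $Y$. Define $\psi=\frac12\rho^2\log(\Delta/\rho)+\frac14(\rho^2-\Delta^2)$ on $\{\rho<\Delta\}$ and $\psi=0$ elsewhere. Off $Y$ this function is $C^1$ with
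\[
\nabla\psi=\mathbf m-\tfrac12\max\{\Delta-\rho^2/\Delta,0\}\nabla\Delta,\qquad\mathbf m=\log^+(\Delta/\rho)\,\mathbf n .
\]
Both terms are $O(\delta)$, and $\psi=O(\delta^2)$. Hence $\psi\in C^1(\R^d)$, and $\nabla\psi$ vanishes where claimed. The bounds on $\Delta$ show that the second term is $C$-Lipschitz on $\R^d$. It remains to prove \eqref{eq:log} for $\mathbf m$.

\emph{Step 3: increments of $\mathbf m$.} If $s\ge c\delta/4$, then $\mathbf m=O(s)$ at $x$ and at $x+v$. If $s<c\delta/4$ and $\rho>3c\delta/4$, then $\mathbf m=0$ at both points. In these two cases the logarithm in \eqref{eq:log} is $O(1)$, so \eqref{eq:log} holds.

In the remaining case \eqref{eq:normal} applies. Replacing $\Delta(x+v)$ by $\Delta=\Delta(x)$ changes $\mathbf m(x+v)$ by $O(s)$. The map $M(y)=\log^+(\Delta/\|y\|)\,y$ satisfies
\[
M(y')-M(y)=\log^+\Bigl(\frac\Delta{\max\{\|y\|,s\}}\Bigr)(y'-y)+O(s)\qquad\text{if }\|y'-y\|\le3s .
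\]
For $\|y\|\ge6s$ this holds because $\|y'\|\,|\log(\|y'\|/\|y\|)|=O(s)$. For $\|y\|<6s$ it holds because $t\,|\log(s/t)|=O(s)$ for $0\le t\le9s$. Take $y=\mathbf n(x)$ and $y'=\mathbf n(x+v)$, and use \eqref{eq:normal}. Since $\Delta$ is comparable to $\delta$ and $t\log(1/t)$ is bounded on $(0,1]$, we obtain \eqref{eq:log}.
\end{proof}

\subsection{Construction of the Lyapunov functions}

\begin{theorem}\label{thm:psi}
Assume Setting~\ref{set:strat}, let $p\in\cX$, and put $K=1+\lambda(\kappa(p))$. Then there is $\Psi\in C^1(\R^d)$ such that, with $C$ independent of $p$,
\begin{enumerate}[(i)]
\item it holds that $\Psi(p)=0$, $\nabla\Psi(p)=0$, and $\nabla\Psi(q)\in T_q$ for all $q\in\cX$,
\item it holds for all $x,v\in\R^d$ that $\|\nabla\Psi(x+v)-\nabla\Psi(x)\|\le\|v\|(\lambda(\|v\|)+CK)$, and
\item it holds that $\|\nabla\Psi(q+v)-\nabla\Psi(q)-\lambda(\|v\|)v\|\le CK\|v\|$ if $q=p$, and also if $q\in\cX$ and $v\perp T_q$.
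\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:psi}]
\emph{Step 1: the logarithmic part.} Put $S_0=\{p\}$, $\hat Y_{-1}=\emptyset$, $\hat Y_k=Y_k\cup\{p\}$ for $k\ge0$, and $\delta_k=\dist_1(\cdot,\hat Y_k)$. The symbols $T_p$ and $\kappa(p)$ keep their meaning from Setting~\ref{set:strat}. For $0\le k\le N$ let $\psi_k$ and $Q_k$ be given by Lemma~\ref{lem:log} for $S=S_k$ and $Y=\hat Y_{k-1}$. Then $\Psi^0=\sum_{k=0}^N\psi_k$ satisfies $\nabla\Psi^0(p)=0$. Since $\delta_k=\min\{\delta_{k-1},\dist(\cdot,S_k)\}$, we have for $s=\|v\|>0$ that
\begin{equation}\label{eq:H}
\begin{gathered}
\nabla\Psi^0(x+v)-\nabla\Psi^0(x)=H(x,s)v+O(s),\\
H(x,s)=\sum_{k=0}^Na_kQ_k(x),\qquad a_k=\log\frac{\max\{\delta_{k-1}(x),s\}}{\max\{\delta_k(x),s\}} .
\end{gathered}
\end{equation}
The $a_k$ are non-negative. Their sum telescopes and is at most $\lambda(s)$, with equality if $x\in\cX$. So $H$ is symmetric, $0\le H(x,s)\le\lambda(s)I$, and $H(p,s)=\lambda(s)I$.

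For $q\in\cX$ we have $\lambda(s)I-H(q,s)=\sum_{k\ge1}a_k(I-Q_k(q))$. If $\delta_k(q)\ge\delta_{k-1}(q)/2$, then $a_k\le\log2$. Otherwise put $t=\delta_k(q)/\delta_{k-1}(q)$. Then $a_k\le\log(1/t)$, and \eqref{eq:verdier} gives $\|P_q^\perp(I-Q_k(q))\|_{\mathrm{op}}\le Ct$. Consequently,
\begin{equation}\label{eq:Hnormal}
\|P_q^\perp(\lambda(s)I-H(q,s))\|_{\mathrm{op}}=\|(\lambda(s)I-H(q,s))P_q^\perp\|_{\mathrm{op}}\le C .
\end{equation}

Call $\Psi\in C^1(\R^d)$ \emph{admissible} if $\nabla\Psi(p)=0$ and $\nabla(\Psi-\Psi^0)$ is $CK$-Lipschitz. By \eqref{eq:H} and \eqref{eq:Hnormal}, admissible functions satisfy (ii), (iii), and
\begin{equation}\label{eq:proj}
\bigl\|P_q^\perp\bigl(\nabla\Psi(q+v)-\nabla\Psi(q)-\lambda(\|v\|)v\bigr)\bigr\|\le CK\|v\|\qquad(q\in\cX,\ v\in\R^d).
\end{equation}
We show by induction on $k$ that some admissible $\Psi$ has tangent gradient on $Y_k$. For $k=N$ this proves the theorem, after subtracting $\Psi(p)$. For $k=0$ take $\Psi^0$.

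Now let $\Psi$ be admissible with tangent gradient on $Y_{k-1}$, and put $\nu(q)=P_q^\perp\nabla\Psi(q)$ for $q\in\hat Y_k$. This map vanishes on $\hat Y_{k-1}$. In Steps 2--4 we prove for $q\in S_k\setminus\{p\}$ and $q'\in S_k$ that
\begin{equation}\label{eq:nu}
\|\nu(q)\|\le CK\delta_{k-1}(q),\qquad\|\nu(q')-\nu(q)\|\le CK\|q'-q\| .
\end{equation}

\emph{Step 2: two chains of nearest points.} Put $q_0=q$. As long as $q_i\ne p$, say $q_i\in S_j$, let $q_{i+1}$ be a point of $\hat Y_{j-1}$ nearest to $q_i$. This chain ends at $q_r=p$ with $1\le r\le N$. We have $\|q_i-q_{i+1}\|\le\kappa(q_i)$, and $q_i-q_{i+1}\perp T_{q_{i+1}}$ unless $q_{i+1}=p$.

Put $p_0=p$. As long as $p_i\in S_j$ with $j\ge2$, let $p_{i+1}$ be a point of $Y_{j-1}$ nearest to $p_i$. Then $\|p_i-p_{i+1}\|=\kappa(p_i)$, and this chain ends in $S_1$.

Let $\ft$ be given by Lemma~\ref{lem:finite} for the set which consists of $q'$ and both chains.

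\emph{Step 3: there is a tangent field $\zeta$ with $\|\zeta\|_\Lip\le CK$ and $\zeta(p)=\ft(p)$.} Going backwards along the second chain, we construct tangent fields $\zeta_i$ with
\[
\|\zeta_i\|_\Lip\le CK,\qquad\|\zeta_i(p_i)-\ft(p_i)\|\le CK\kappa(p),
\]
and with $\zeta_i(p_i)=\ft(p_i)$ whenever $\kappa(p_i)\ge\kappa(p)$. At the last point $\kappa=1$, and property (b) provides the field.

Given $\zeta_{i+1}$, put $s=\kappa(p_i)$ and $w=\ft(p_i)-\zeta_{i+1}(p_i)\in T_{p_i}$. We have $s\lambda(s)\le K\max\{s,\kappa(p)\}$, so \eqref{eq:dilation} gives $\|w\|\le CK\max\{s,\kappa(p)\}$. If $s<\kappa(p)$, put $\zeta_i=\zeta_{i+1}$. Otherwise add to $\zeta_{i+1}$ the field from (b) which has the value $w$ at $p_i$. Finally take $\zeta=\zeta_0$.

\emph{Step 4: proof of \eqref{eq:nu}.} Put $\eta=\nabla\Psi-\ft$. The logarithmic terms in (iii) and in \eqref{eq:dilation} cancel, so
\[
\|\eta(q_i)-\eta(q_{i+1})\|\le CK\|q_i-q_{i+1}\|\qquad(0\le i<r).
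\]
Moreover, $\eta(q_i)\in T_{q_i}$ for $i\ge1$. By Step 3, a tangent field of norm at most $CK$ takes the value $\eta(p)=-\ft(p)$ at $q_r=p$.

Suppose that a tangent field $\zeta$ of norm at most $CK$ agrees with $\eta$ at $q_{i+1}$. Then $w=\eta(q_i)-\zeta(q_i)$ satisfies $\|w\|\le CK\|q_i-q_{i+1}\|\le CK\kappa(q_i)$. Add to $\zeta$ the field from (b) with value $P_{q_i}w$ at $q_i$. The sum again has norm at most $CK$, and it agrees with $\eta$ at $q_i$ if $i\ge1$. After the step $i=0$ we have a tangent field $\zeta$ with
\[
\|\zeta\|_\Lip\le CK,\qquad\eta(q)-\zeta(q)=P_q^\perp w=\nu(q),\qquad\|\nu(q)\|\le CK\|q-q_1\| .
\]
Since $\|q-q_1\|=\delta_{k-1}(q)$, this proves the first part of \eqref{eq:nu}.

Next use \eqref{eq:proj} at the base point $q'$, together with \eqref{eq:dilation}. This gives
\[
\nu(q')=P_{q'}^\perp(\eta(q')-\zeta(q'))=P_{q'}^\perp\nu(q)+O(K\|q'-q\|).
\]
By \eqref{eq:reach} and $\delta_{k-1}(q)\le\kappa(q)$ we have $\|P_{q'}\nu(q)\|\le CK\|q'-q\|$. This proves the second part.

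\emph{Step 5: the correction.} By \eqref{eq:nu}, the map $\nu$ is bounded by $CK$ and $CK$-Lipschitz on $\hat Y_k$. It also satisfies $|\langle\nu(q),q'-q\rangle|\le CK\|q'-q\|^2$ on $\hat Y_k$. For $q'\in\hat Y_{k-1}$ this follows from the first part of \eqref{eq:nu}. For $q,q'\in S_k$ it follows from the same estimate and \eqref{eq:reach}, because $\nu(q)\perp T_q$. Let $\phi$ be the extension from (T5). Then $\Psi-\phi$ is admissible, with a larger $C$, and has tangent gradient on $Y_k$. This finishes the induction.
\end{proof}

\subsection{A logarithmic Euler identity for finite families of polynomials}

\begin{cor}\label{cor:poly}
Let $Z\subseteq B\subseteq\R^\fd$ be non-empty compact semialgebraic sets, let $\cA$ be a finite family of semialgebraic subsets of $B$, and let $\mathcal P$ be a finite family of polynomials. Then there exist a finite partition of $B$ into submanifolds which is compatible with $\cA$, compact sets $\emptyset=Z_0\subseteq\dots\subseteq Z_N=Z$, and $C\ge2$ with the following property. For $p\in Z_k\setminus Z_{k-1}$ put
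\begin{equation}\label{eq:Kp}
\varrho(p)=\dist_1(p,Z_{k-1}),\qquad K_p=C\log(2/\varrho(p)).
\end{equation}
For every $p\in Z$ there is $\Psi_p\in C^1(\R^\fd)$ such that
\begin{enumerate}[(i)]
\item on $B$ the gradient $\nabla\Psi_p$ is tangent to the members of the partition,
\item it holds for all $v\in\R^\fd$ that $|\Psi_p(p+v)-\frac12\|v\|^2\lambda(\|v\|)|\le K_p\|v\|^2$,
\item it holds for all $\theta,v\in\R^\fd$ that
\[
\Psi_p(\theta+v)\le\Psi_p(\theta)+\langle\nabla\Psi_p(\theta),v\rangle+\tfrac12\|v\|^2(\lambda(\|v\|)+K_p),
\]
\item it holds on $B$ for all $h\in\mathcal P$ that $|\langle\nabla h,\nabla\Psi_p\rangle-h\log(1/|h|)|\le K_p|h|$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $\cX\subseteq\R^{\fd+1}$ be the union of $B\times\{0\}$ and the graphs of the $h\in\mathcal P$ over $B$. Apply Lemma~\ref{lem:strat} to the family formed by these sets and the sets $A\times\{0\}$, $A\in\cA$. Then apply Theorem~\ref{thm:psi} at $(p,0)$, and call the resulting function $\Psi$. The restriction on the diameter is harmless: one works with $\cX/D$ for a large $D$ and passes to $D^2\Psi(\cdot/D)$, which changes $\lambda$ by a bounded amount.

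The strata in $B\times\{0\}$ give the partition of $B$. Put $Z_k=\{p\in Z\colon(p,0)\in Y_k\}$. The functions $\dist_1((\cdot,0),Y_{k-1})$ and $\dist_1(\cdot,Z_{k-1})$ have the same zeros on $Z$. By (T4), the number $K$ in Theorem~\ref{thm:psi} is thus $O(\log(2/\varrho(p)))$.

Put $\Psi_p=\Psi(\cdot,0)$. For $\theta\in B$ tangency gives $\nabla\Psi(\theta,0)=(\nabla\Psi_p(\theta),0)$ and item~(i). Items (ii) and (iii) follow by integrating items (iii) and (ii) of Theorem~\ref{thm:psi} along segments. Here we use that $0\le\lambda(ts)-\lambda(s)\le\log(1/t)$ for $t\in(0,1]$.

For item~(iv) note that the vector $(0,h(\theta))$ is normal to the stratum through $(\theta,0)$. Hence
\[
\nabla\Psi(\theta,h(\theta))=\bigl(\nabla\Psi_p(\theta),\,h(\theta)\lambda(|h(\theta)|)\bigr)+O(K|h(\theta)|).
\]
The left-hand side is tangent to the graph of $h$, so it is orthogonal to $(\nabla h(\theta),-1)$. Since $h$ and $\nabla h$ are bounded on $B$, item~(iv) follows.
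\end{proof}

\section{Properties of the risk function of deep ReLU ANNs}\label{sec:risk}

In Proposition~\ref{prop:risk} we transfer the logarithmic Euler identity from polynomials to the risk. The link is Lemma~\ref{lem:rep}, which expresses the risk through finitely many rational functions of the parameters. For piecewise polynomial densities, semialgebraicity of the risk goes back to \cite{EJRW,JRdeep}. Lemma~\ref{lem:V} restates the Lyapunov estimate of \cite{HJPRS} with the constants that we need.

\subsection{Mathematical framework for the risk function}

\begin{setting}\label{set:net}
Consider \eqref{eq:net}, \eqref{eq:risk}, and \eqref{eq:LV}, let $\vartheta\in\R^\fd$, assume $f=\cN^\vartheta$, and put $\cG(\theta)=\int g(\theta,x)\,\mu(dx)$ and $\mathbf a=\max\{|a|,|b|,1\}$. For a pattern $\sigma\in\prod_{k=1}^{L-1}\{0,1\}^{\ell_k}$ define $z_k^\sigma(\theta,x)$ by \eqref{eq:net} with $\max\{z_k,0\}$ replaced by $\operatorname{diag}(\sigma_k)z_k^\sigma$. Let $\sigma(\theta,x)$ be the pattern with entries $\one_{\{z_{k,i}(\theta,x)>0\}}$.
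\end{setting}

Constant target functions are included, since all weights of $\vartheta$ may vanish. The maps $z_k^\sigma$ are polynomial in $\theta$ and affine in $x$. For $\sigma=\sigma(\theta,x)$ we have $z_k(\theta,x)=z_k^\sigma(\theta,x)$ and $\cJ(\theta,x)=D_\theta z_L^\sigma(\theta,x)$. On bounded sets, $\cN^\theta(x)$ is Lipschitz in $\theta$, uniformly in $x\in[a,b]^{\ell_0}$.

\subsection{Estimates for the quadratic Lyapunov function}

\begin{lemma}\label{lem:V}
Assume Setting~\ref{set:net} with $f\equiv\xi$, let $u\ge0$, and put $\Lambda=\Lambda(\{V\le u\})$.
\begin{enumerate}[(i)]
\item Let $V(\theta)\le u$ and $\gamma\ge0$. Let $\hat g$ and $\hat l$ be the averages of $g(\theta,x)$ and $\|\cN^\theta(x)-\xi\|^2$ over finitely many points $x\in\supp\mu$. Then $\|\hat g\|^2\le4\Lambda\hat l$ and
\[
V(\theta-\gamma\hat g)\le V(\theta)-4L\gamma(1-\gamma\Lambda)\hat l .
\]
\item It holds that $\Lambda\le L(1+\ell_0\mathbf a^2)(1+u)^{L-1}$.
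\item Let $\rho\ge0$, $Q=\max\{\mathbf a,\|\xi\|\}^2(\rho+1)^2$, and $u=LQ$. Then $V(\theta)\le u$ whenever $\|\theta\|\le\rho$, and $(4L\fd)^{-2L}Q^{-L}\Lambda\le1/8$.
\end{enumerate}
\end{lemma}

With $\rho=\sup\|\Theta_0\|$, the smallness hypothesis of \cite[Theorem~1.1]{HJPRS} reads $\gamma_n\le(4L\fd)^{-2L}Q^{-L}$. By item~(iii) it implies the first condition in \eqref{eq:steps}.

\begin{proof}[Proof of Lemma~\ref{lem:V}]
Replacing every $(\fw^k,\fb^k)$ by $(t\fw^k,t^k\fb^k)$ multiplies $z_L^\sigma$ by $t^L$. Differentiation at $t=1$ gives $\cJ(\theta,x)\nabla V(\theta)=2L(\cN^\theta(x)-\xi)$. Hence $\langle\nabla V(\theta),\hat g\rangle=4L\hat l$, which is \cite[Corollary~3.3]{HJPRS}. Jensen's inequality gives $\|\hat g\|^2\le4\Lambda\hat l$. Since $\nabla^2V\le2LI$, item~(i) follows.

Let $y_0=x$ and $y_k=\max\{z_k,0\}$. If $V(\theta)\le u$, then $1+\|y_k\|^2\le(1+u)(1+\|y_{k-1}\|^2)$ for $1\le k<L$. The block of $\cJ$ which belongs to layer $k$ has squared operator norm at most $u^{L-k}(1+\|y_{k-1}\|^2)$. Summation over $k$ proves item~(ii).

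Finally, $V(\theta)\le L(\|\theta\|+\|\xi\|)^2$, and for $u=LQ$ item~(ii) gives $\Lambda\le(2L\fd Q)^L$. This proves item~(iii).
\end{proof}

\subsection{Piecewise representations of the risk function}

\begin{lemma}\label{lem:rep}
Assume Setting~\ref{set:net} and let $\mu$ be regular. Then $\R^\fd$ is covered by finitely many semialgebraic sets $A$ with the following properties.
\begin{enumerate}[(i)]
\item On $A$ the risk is a finite sum of terms
\[
\cL_T(\theta)=\int_{\Sigma_T}Q_T(\theta,y)\,\omega_T(x_T(\theta,y))\,dy .
\]
Here $\Sigma_T$ is a standard simplex and $\omega_T$ is one of the functions $\omega$ in \eqref{eq:regular}. The maps $Q_T$ and $x_T$ are polynomial in $y$, and their coefficients are rational functions of $\theta$ whose denominators do not vanish on $A$. On $A\times\Sigma_T$ we have $Q_T\ge0$, and $x_T$ takes values in the domain of $\omega_T$.
\item Every $C^1$ curve $\theta(\cdot)$ in $A$ satisfies $\frac d{dt}\cL(\theta(t))=\langle\cG(\theta(t)),\theta'(t)\rangle$.
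\end{enumerate}
Moreover, there exist a continuous semialgebraic function $\tilde\cL$ and $C\ge1$ such that $\tilde\cL/C\le\cL\le C\tilde\cL$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
By intersecting covers we may treat one measure \eqref{eq:regular} at a time. Identify the affine hull of $\Pi$ with $\R^k$. For $k=0$, simplices are points and integrals are evaluations.

Consider the finite list of affine functions of $x$ formed by the functions which define the facets of $\Pi$ and by all components of all $z_j^\sigma(\theta,\cdot)$ and $z_j^\sigma(\vartheta,\cdot)$. Their coefficients are polynomial in $\theta$. Their signs determine $\sigma(\theta,x)$ and $\sigma(\vartheta,x)$, layer by layer, and divide $\Pi$ into convex cells. Triangulate the closure of each $k$-dimensional cell without adding vertices. Each vertex is the unique common zero of $k$ functions in the list. By Cramer's rule it is the value at $\theta$ of a member of a fixed finite set of rational maps.

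A \emph{scheme} is a set of tuples $T=(v_0,\dots,v_k,\sigma,\sigma')$, each consisting of $k+1$ of these rational maps and two patterns. Call it \emph{valid} at $\theta$ if the following hold:
\begin{itemize}
\item no denominator vanishes at $\theta$, and $\det(v_1-v_0,\dots,v_k-v_0)(\theta)>0$ for all $T$;
\item the simplices with vertices $v_0(\theta),\dots,v_k(\theta)$ have disjoint interiors and union $\Pi$;
\item on the interior of the simplex of $T$ we have $\sigma(\theta,\cdot)=\sigma$ and $\sigma(\vartheta,\cdot)=\sigma'$.
\end{itemize}
There are finitely many schemes, and at each $\theta$ one of them is valid. The set $A$ on which a given scheme is valid is semialgebraic by the Tarski--Seidenberg theorem. A change of variables gives item~(i) with $x_T=v_0+\sum_iy_i(v_i-v_0)$ and
\[
Q_T=\det(v_1-v_0,\dots,v_k-v_0)\,\pi(x_T)\,\|z_L^\sigma(\theta,x_T)-z_L^{\sigma'}(\vartheta,x_T)\|^2 .
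\]

Let $\theta(\cdot)$ be a $C^1$ curve in $A$ and fix $t$. Almost every $x$ lies in the interior of one of the simplices at $\theta(t)$, and it remains there at nearby times. So $\sigma(\theta(\cdot),x)$ is constant near $t$, and the loss at $x$ has derivative $\langle g(\theta(t),x),\theta'(t)\rangle$. Dominated convergence proves item~(ii).

Finally, let $\tilde\cL$ be the risk with every $\omega$ replaced by $1$. It is continuous, comparable to $\cL$, and rational on each $A$.
\end{proof}

\subsection{A logarithmic Euler inequality for the risk function}

\begin{prop}\label{prop:risk}
Assume Setting~\ref{set:net}, let $\mu$ be regular, let $B\subseteq\R^\fd$ be compact and semialgebraic, and assume that $Z=\{\theta\in B\colon\cL(\theta)=0\}$ is non-empty.
\begin{enumerate}[(i)]
\item There are $C,\beta>0$ such that $\dist(\theta,Z)\le C\cL(\theta)^\beta$ for all $\theta\in B$.
\item There exist compact sets $\emptyset=Z_0\subseteq\dots\subseteq Z_N=Z$, numbers $K_p$ as in \eqref{eq:Kp}, and functions $\Psi_p$, $p\in Z$, which satisfy items (ii) and (iii) of Corollary~\ref{cor:poly} and
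\begin{equation}\label{eq:euler}
\langle\cG(\theta),\nabla\Psi_p(\theta)\rangle\ge\cL(\theta)\bigl(\lambda(\cL(\theta))-K_p\bigr)\qquad(\theta\in B).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
The set $Z=B\cap\tilde\cL^{-1}(0)$ is semialgebraic, and (T4) for $\tilde\cL$ gives item~(i).

Apply Corollary~\ref{cor:poly} to the sets $A\cap B$ from Lemma~\ref{lem:rep} and to the numerators and denominators of all coefficients of all $Q_T$ and $x_T$. Fix $p\in Z$ and $\theta\in A\cap B$, and put $w=\nabla\Psi_p(\theta)$. The constants below do not depend on $p$ or $\theta$. By tangency there is a $C^1$ curve $\theta(\cdot)$ in $A$ with $\theta(0)=\theta$ and $\theta'(0)=w$. By the quotient rule, each coefficient $h$ satisfies
\[
\bigl|\langle\nabla h(\theta),w\rangle-h(\theta)\log(1/|h(\theta)|)\bigr|\le2K_p|h(\theta)| .
\]
The coefficients of $x_T$ are bounded on $A$, so their derivatives in the direction $w$ are $O(K_p)$. Let $c_T$ be the coefficient vector of $Q_T$. As at the end of the proof of Lemma~\ref{lem:finite}, we get
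\[
Dc_T(\theta)w=c_T(\theta)\log(1/\|c_T(\theta)\|)+O(K_p\|c_T(\theta)\|).
\]
Since $Q_T\ge0$ and norms on polynomials of bounded degree are equivalent, $\|c_T\|$ is comparable to $\cL_T$ on $A$.

Split the increment of $\cL_T$ along the curve into the parts caused by $Q_T$ and by $\omega_T\circ x_T$. As $\omega_T$ is Lipschitz, we obtain
\[
\liminf_{t\searrow0}\frac{\cL_T(\theta(t))-\cL_T(\theta)}t\ge\cL_T(\theta)\Bigl(\log\frac1{\|c_T(\theta)\|}-CK_p\Bigr)\ge\cL_T(\theta)\bigl(\lambda(\cL(\theta))-C'K_p\bigr).
\]
Both bounds are $0$ if $\cL_T(\theta)=0$. The second inequality uses $\|c_T\|\le C\cL$ and the boundedness of $\cL$ on $B$. Sum over $T$ and apply item~(ii) of Lemma~\ref{lem:rep}. After enlarging the constant in \eqref{eq:Kp}, this gives \eqref{eq:euler}.
\end{proof}

\section{SGD processes in the training of deep ANNs}\label{sec:sgd}

Lemma~\ref{lem:step} compares the drift in \eqref{eq:euler} with the second order term of one SGD step. This yields stability of each minimizer in Lemma~\ref{lem:stable}, and a displacement bound which is uniform over the minimizers in Lemma~\ref{lem:disp}. Both theorems of the introduction then follow from Proposition~\ref{prop:conv}.

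\subsection{Mathematical framework for SGD processes}

\begin{setting}\label{set:sgd}
Assume the hypotheses of Proposition~\ref{prop:risk}, let $Z_k$, $\varrho$, $K_p$, and $\Psi_p$ be as provided there, and consider \eqref{eq:sgd}. Put $\Lambda=\Lambda(B)$ and assume $\varepsilon=1-\sup_n\gamma_n\Lambda>0$. Write $\P_{n,\theta}$ and $\E_{n,\theta}$ for the recursion \eqref{eq:sgd} started from $\Theta_n=\theta$.
\end{setting}

In this setting, constants do not depend on $n$, $\theta$, or $p$.

\subsection{Lyapunov type estimates for one SGD step}

\begin{lemma}\label{lem:step}
Let $\Psi_p$ satisfy item~(iii) of Corollary~\ref{cor:poly}, let $\theta\in\R^\fd$ and $K\ge K_p$, and let $\gamma,\Lambda,l\ge0$ satisfy $\gamma\Lambda\le1$. Let $v$ be a random vector with
\[
\E\langle\nabla\Psi_p(\theta),v\rangle\le-\gamma l(\lambda(l)-K),\qquad\E\|v\|^2\le4\gamma^2\Lambda l .
\]
Then $\E[\Psi_p(\theta+v)]\le\Psi_p(\theta)-\gamma l\bigl((1-\gamma\Lambda)\lambda(l)-3K-\sqrt\Lambda\bigr)$.
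\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We may assume $l>0$. Since $\lambda(\|v\|)\le\frac12\lambda(l)+\sqrt l/\|v\|$ for $v\ne0$, we have
\[
\tfrac12\E\bigl[\|v\|^2(\lambda(\|v\|)+K)\bigr]\le\gamma^2\Lambda l\lambda(l)+\gamma\sqrt\Lambda\,l+2K\gamma l .
\]
Insert this into item~(iii) of Corollary~\ref{cor:poly}.
\end{proof}

\subsection{Upper estimates for the displacement of SGD processes}

\begin{lemma}\label{lem:stable}
Assume Setting~\ref{set:sgd}. Then there is $A\ge1$ with the following property. Let $p\in Z$, $0<r\le(\varrho(p)/2)^A$, $n\in\N_0$, and $\theta\in B$ with $\|\theta-p\|\le r$. Let $\tau$ be the first $k\ge n$ with $\Theta_k\notin B$ or $\|\Theta_k-p\|>r$. Then
\begin{equation}\label{eq:stable}
r^2\,\P_{n,\theta}\bigl(\tau<\infty,\ \|\Theta_\tau-p\|>r\bigr)+\E_{n,\theta}\Bigl[\sum_{n\le k<\tau}\gamma_k\cL(\Theta_k)\Bigr]\le\|\theta-p\|^{3/2}.
\end{equation}
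\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
By continuity, $\cN^p=f$ on $\supp\mu$. The output bias gives $\Lambda\ge1$, so $\gamma_k\le1$. Hence there is $C_1\ge1$ such that, almost surely on $\{\Theta_k\in B\}$,
\[
\cL(\Theta_k)\le C_1\|\Theta_k-p\|^2,\qquad\|\Theta_{k+1}-p\|\le C_1\|\Theta_k-p\| .
\]
We have $\lambda(r)\ge A\log(2/\varrho(p))$. By \eqref{eq:Kp} we can thus choose $A$, independently of $p$, so large that
\[
\lambda(C_1r)\ge2K_p+2,\qquad\varepsilon\lambda(C_1r^2)\ge3K_p+\sqrt\Lambda+1 .
\]
The first inequality, item~(ii) of Corollary~\ref{cor:poly}, and $\lambda(s)\le s^{-1/2}$ give
\begin{equation}\label{eq:sandwich}
\|v\|^2\le\Psi_p(p+v)\le\|v\|^{3/2}\qquad(\|v\|\le C_1r).
\end{equation}

Condition on the past up to time $k$, on the event $\{k<\tau\}$. The increment $\Theta_{k+1}-\Theta_k$ has mean $-\gamma_k\cG(\Theta_k)$.By Jensen's inequality its second moment is at most $4\gamma_k^2\Lambda\cL(\Theta_k)$. Now \eqref{eq:euler}, Lemma~\ref{lem:step}, and the choice of $A$ show that
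\[
\Psi_p(\Theta_{k\wedge\tau})+\sum_{n\le j<k\wedge\tau}\gamma_j\cL(\Theta_j),\qquad k\ge n,
\]
is a supermartingale. It is non-negative by \eqref{eq:sandwich}. Fatou's lemma and \eqref{eq:sandwich} give \eqref{eq:stable}.
\end{proof}

The radius in Lemma~\ref{lem:stable} shrinks near the lower strata of $Z$. The next proof compensates for this by the choice of $p$.

\begin{lemma}\label{lem:disp}
Assume Setting~\ref{set:sgd}. Then there are $C>0$ and $\beta\in(0,1]$ such that for all $n\in\N_0$, $\theta\in B$
\[
\E_{n,\theta}\Bigl[\one_{\{\Theta_k\in B\text{ for all }k\ge n\}}\sup_{k\ge n}\|\Theta_k-\theta\|\Bigr]\le C\cL(\theta)^\beta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:disp}]
Put $s=\dist(\theta,Z)$ and $M=4A$. By item~(i) of Proposition~\ref{prop:risk} it suffices to prove the bound $Cs^{M^{-N}/2}$. If $s=0$, the process is almost surely constant. Since $B$ is bounded, we may thus assume $0<s^{M^{-N}}\le1/4$.

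Let $k\in\{0,\dots,N\}$ be the least index with $\dist_1(\theta,Z_k)\le s^{M^{k-N}}$. It exists because $Z_N=Z$, and $k\ge1$ because $Z_0=\emptyset$. Put $y=s^{M^{k-1-N}}\le1/4$, and let $p\in Z_k$ be nearest to $\theta$. Then $\|\theta-p\|\le y^M\le y/2$, whereas $\dist_1(\theta,Z_{k-1})>y$. So $p\notin Z_{k-1}$ and $\varrho(p)\ge y/2$. It follows that
\[
r:=\|\theta-p\|^{1/2}\le y^{2A}\le(y/4)^A\le(\varrho(p)/2)^A .
\]
By \eqref{eq:stable}, the probability that the process stays in $B$ but leaves the ball of radius $r$ around $p$ is at most $r$. The expectation in question is therefore at most $(2+\operatorname{diam}B)\,r$, and $r\le s^{M^{-N}/2}$.
\end{proof}

\subsection{Convergence of the iterates and convergence rates}

\begin{prop}\label{prop:conv}
Assume Setting~\ref{set:sgd} and $\sum_n\gamma_n=\infty$. Let $\tau=\inf\{n\colon\Theta_n\notin B\}$ and $E=\{\tau=\infty\}$, and assume $\E[\sum_{n<\tau}\gamma_n\cL(\Theta_n)]<\infty$. Then, almost surely on $E$, the limit $\Theta_\infty=\lim_n\Theta_n$ exists and lies in $Z$. Moreover, with $\beta$ from Lemma~\ref{lem:disp},
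\[
\E\bigl[\one_E\sup\nolimits_nt_n^{\beta/2}\|\Theta_n-\Theta_\infty\|\bigr]<\infty .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
The random variables $D_n=\one_E\sup_{j,k\ge n}\|\Theta_j-\Theta_k\|$ are bounded and non-increasing in $n$. The Markov property, Lemma~\ref{lem:disp}, and Jensen's inequality give
\[
(\E D_n)^{1/\beta}\le C\,\E[\one_{\{n<\tau\}}\cL(\Theta_n)] .
\]
Consequently, $t_n(\E D_n)^{1/\beta}\le\sum_{k<n}\gamma_k(\E D_k)^{1/\beta}$ is bounded in $n$. Thus $\E D_n\le Ct_n^{-\beta}$, and $(\Theta_n)$ is almost surely a Cauchy sequence on $E$. Almost surely on $E$ we also have $\liminf_n\cL(\Theta_n)=0$, so the limit lies in $Z$.

Finally, with $n_j=\min\{n\colon t_n\ge2^j\}$ we have
\[
\sup\nolimits_nt_n^{\beta/2}D_n\le D_0+\sum_{j=0}^\infty2^{(j+1)\beta/2}D_{n_j},
\]
and the right-hand side is integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
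The set $B=\{V\le u\}$ is compact and semialgebraic. It contains the zero of $V$, which has zero risk. Put $\varepsilon=1-\sup_n\gamma_n\Lambda(B)$. Induction with item~(i) of Lemma~\ref{lem:V} shows that almost surely $\Theta_n\in B$ for all $n$. Taking expectations in the same estimate gives, for $n\le m$,
\begin{equation}\label{eq:cost}
4L\varepsilon\sum_{k=n}^{m-1}\gamma_k\E[\cL(\Theta_k)]\le\E[V(\Theta_n)-V(\Theta_m)]\le u .
\end{equation}
So $l_n=\cL(\Theta_n)$ almost surely satisfies $\sum_n\gamma_nl_n<\infty$ and $\liminf_nl_n=0$. On $B$ the risk is Lipschitz and $g$ is bounded. Hence $l_n^2-l_{n+1}^2\le2l_n(l_n-l_{n+1})\le C\gamma_nl_n$, and therefore $l_n^2\le C\sum_{k\ge n}\gamma_kl_k\to0$. Dominated convergence finishes the proof of item~(i).

Now let $\mu$ be regular. By \eqref{eq:cost}, Proposition~\ref{prop:conv} applies with $\P(E)=1$. It gives item~(ii). Since $\cL(\Theta_n)^{1/2}\le C\|\Theta_n-\Theta_\infty\|$, it also gives item~(iii) with $\alpha=\beta/2$. For item~(iv), let $m\to\infty$ in \eqref{eq:cost} and use $V(\Theta_n)-V(\Theta_\infty)\le C\|\Theta_n-\Theta_\infty\|$.
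\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Apply Lemma~\ref{lem:stable} with $p=\vartheta$ and with $B$ the closed ball of radius $R$ around $\vartheta$. Let $0<r\le\min\{R,(\varrho(\vartheta)/2)^A\}$, and let $\tau$ be the exit time from the closed ball of radius $r$. If $\|\Theta_0-\vartheta\|\le r^2$, then \eqref{eq:stable} gives $\P(\tau<\infty)\le r$ and $\E[\sum_{n<\tau}\gamma_n\cL(\Theta_n)]\le r^3$. This proves item~(i). Items (ii) and (iii) follow from Proposition~\ref{prop:conv}, applied to the ball of radius $r$.
\end{proof}

\subsection{Finite data sets processed in an arbitrary order}

For finite data sets, convergence of the iterates needs no randomness. The next statement covers cyclic passes and random reshuffling.

\begin{prop}\label{prop:order}
Assume the hypotheses of Theorem~\ref{thm:main}, but let $\Theta_0$ be deterministic and let the $X^{n,m}$ be arbitrary points of $\supp\mu$. Assume that $\supp\mu$ is finite and that $M=\sup_nM_n<\infty$. Then $(\Theta_n)$ converges.
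\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Let $\hat g_n$ and $\hat l_n$ be the gradient and the loss of the $n$-th mini-batch. By Lemma~\ref{lem:V} the sequence stays in $B=\{V\le u\}$, we have $\sum_n\gamma_n\hat l_n<\infty$, and the increments tend to zero. In particular, the set of accumulation points is connected.

Let $p$ be an accumulation point. Apply Corollary~\ref{cor:poly} with $Z=\{p\}$ to the components $h$ of the finitely many maps $z_L^\sigma(\cdot,x)-\xi$, $x\in\supp\mu$. Each residual component $h(\Theta_n)$ which occurs in the $n$-th mini-batch satisfies $h(\Theta_n)^2\le M\hat l_n$. Item~(iv) of the corollary hence gives $\langle\hat g_n,\nabla\Psi_p(\Theta_n)\rangle\ge\hat l_n(\lambda(\hat l_n)-K)$ for a constant $K\ge K_p$. Lemma~\ref{lem:step}, with deterministic $v$, now yields
\[
\Psi_p(\Theta_{n+1})\le\Psi_p(\Theta_n)+C\gamma_n\hat l_n .
\]
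So $\Psi_p(\Theta_n)$ converges, necessarily to $\Psi_p(p)=0$. Since $\Psi_p>0$ on a punctured neighborhood of $p$, the point $p$ is isolated among the accumulation points. It is therefore the only one.
\end{proof}

\section{Lower bounds for ANNs with one hidden neuron}\label{sec:lower}

In this section we show that the rate in Theorem~\ref{thm:main} depends on the input distribution, already for the smallest architecture with a hidden layer.

\begin{prop}\label{prop:lower}
Let $L=2$, $\ell_0=\ell_1=\ell_2=1$, $f\equiv0$, $M_n=1$, and $\gamma_n\le1/100$. Assume $\supp\mu=[a,b]=[0,1]$ and $\mu(\{1\})=0$. Then there exist a deterministic $\Theta_0$ with $V(\Theta_0)\le3$ and numbers $c,h>0$ such that for all $n\in\N$, $\epsilon\in(0,h]$
\[
\P\bigl(\dist(\Theta_n,\cL^{-1}(0))\ge c\epsilon\bigr)\ge\tfrac12-n\,\mu([1-\epsilon,1]) .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
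Write $\cN^{\Theta_n}(x)=v_n\max\{w_nx+b_n,0\}-m_n$. Choose $\eta\in(0,1/10]$ with $\mu([1-2\eta,1])\le1/12$, put $h=\eta/26$, and start from $(w_0,b_0,v_0,m_0)=(1,-1+2h,1,0)$. Let $\tau$ be the first $n$ with $\max\{|w_n-1|,|b_n+1|,|v_n-1|\}>\eta$.

Put $X_n=X^{n,1}$ and $s_n=v_n\max\{w_nX_n+b_n,0\}$. Let $I_n$ be the indicator of the event that the neuron is active at $X_n$. For $n<\tau$ the neuron can be active only on $[1-2\eta,1]$, and $s_n\in[0,1]$. Since $m_{n+1}=m_n+2\gamma_n(s_n-m_n)$, we also have $m_n\in[0,1]$ for $n\le\tau$. Each of $w_n,b_n,v_n$ changes in step $n<\tau$ by at most $3\gamma_n(s_n+m_n)$. In particular, $w_n>0$ for $n\le\tau$.

If $n<\tau$ and $I_n=1$, then $m_n\ge0$ gives
\[
w_{n+1}X_n+b_{n+1}\ge\bigl(1-2\gamma_nv_n^2(1+X_n^2)\bigr)(w_nX_n+b_n)>0 .
\]
If $I_n=0$, then $w_n$ and $b_n$ do not change. Hence at every time $n\le\tau$ the neuron is active at one of the points $1-h,X_0,\dots,X_{n-1}$. It follows that $F_n=w_n+b_n+m_n/2$ is non-negative for $n\le\tau$.

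For $n<\tau$ and $I_n=1$ we have $1\le v_n(1+X_n)\le3$. Thus for $n<\tau$
\[
F_{n+1}-F_n\le-\gamma_n(s_n+m_n)+6\gamma_nm_nI_n .
\]
The conditional mean of $I_n$ is at most $1/12$. So $\E[\sum_{n<\tau}\gamma_n(s_n+m_n)]\le2F_0=4h$, and Markov's inequality gives $\P(\tau<\infty)\le12h/(\eta-2h)=1/2$.

Suppose that $\tau=\infty$ and that $X_0,\dots,X_{n-1}<1-\epsilon$. Then $\cN^{\Theta_n}(1)-\cN^{\Theta_n}(0)\ge v_nw_n\epsilon\ge\epsilon/2$. Every parameter vector with zero risk has a realization which vanishes on $[0,1]$. Local Lipschitz continuity of the realization in the parameters finishes the proof.
\end{proof}

For a constant learning rate $\gamma\in(0,1/100]$ this example satisfies \eqref{eq:steps}, because $\Lambda(\{V\le3\})\le16$. For the regular density $(q+1)(1-x)^q$, $q\in\N_0$, the expected distance to the set of minimizers is at least a constant times $n^{-1/(q+1)}$ for large $n$. Hence $\alpha\le1/(q+1)$ in Theorem~\ref{thm:main}. For the smooth density proportional to $\exp(-1/(1-x))$, the expected distance is at least a constant times $1/\log n$ for large $n$. In that case item~(iii) of Theorem~\ref{thm:main} fails for every $\alpha>0$.

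\end{document}
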